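# Optimal input design over long horizons: stationary phases and terminal bursts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the state–input covariances that causal policies can accumulate in $H$ steps on a controllable linear system under an energy budget $\beta$. This set is approximated by $H$ times a fixed set, the sum of the stationary covariances and a cone of terminal bursts, restricted to the same budget. For every controllable system, the Hausdorff distance between the two is $\Theta(\log\beta+\beta/H^2)$. A-optimal input design therefore reduces, with vanishing relative error, to a semidefinite program whose size does not depend on the horizon. Stationary designs can lose an arbitrarily large factor. When the criterion is evaluated on the data of a single run, we find the exact limit, which constrains the burst to have rank one. Finally, the exact optimizer of the expected-covariance criterion can have a realized cost of order at least $(H\log H)^{-1/2}$, although $1/H$ is attainable.

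## I. Introduction

Bencherki, Lee, Matni and Rantzer [1] pose input design as a convex program over the covariances achievable in $H$ steps, with a budget on both states and inputs. They access this set through a Riccati oracle, and their exact description of it uses $H$ semidefinite blocks. We ask what the set looks like when $H$ is large, and which of its points one run of the experiment can deliver.

The natural guess is $H$ times the set of stationary covariances, which underlies covariance assignment [2] and asymptotic closed-loop design [3]. For stable systems with a budget on the input alone, periodic inputs are indeed optimal up to constants [4], and centered inputs lead to a horizon-free program [5]. For the problem of [1], the guess fails at leading order. A policy can spend a fixed fraction of its budget at the very end, without paying to return the state to rest.

Several ingredients of the answer have precedents. Terminal state covariances are characterized in [6]. Noise-free Gram matrices are dual to dissipation inequalities [7], [8], and finite Toeplitz sections approximate the $\mathcal H_\infty$ norm at rate $H^{-2}$ [9]. Turnpike estimates compare finite-horizon and average linear quadratic (LQ) costs for a fixed, nondegenerate cost matrix [10]. Describing the whole set requires estimates that are uniform over indefinite and degenerate costs, and this is where a logarithm appears. The distinction between expected and single-run objectives is studied for Markov decision processes in [11].

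**Contributions.**

*(i)* We identify the limit of the achievable set, with matching upper and lower error bounds in the horizon and the budget.

*(ii)* We reduce the design problem to a horizon-free program and determine when stationary designs are asymptotically optimal.

*(iii)* We find the exact asymptotic cost of single-run design and determine when it equals the expected-covariance cost.

*(iv)* We show that solving the expected-covariance problem exactly can destroy the $1/H$ rate.

## II. Problem formulation

Consider the known system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad t=0,\dots,H-1,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and i.i.d. zero-mean disturbances of covariance $\Sigma_w$. A policy $\pi$ chooses a square-integrable $u_t$ from $x_{0:t}$ and an independent random seed. With $z_t=(x_t,u_t)$, put
$$\widehat\Sigma=\sum_{t<H}z_tz_t^\top,\qquad \Sigma^\pi=\mathbb E^\pi\widehat\Sigma,\qquad \mathcal E(\Sigma)=\operatorname{Tr}(W^{(2)}\Sigma).$$
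The set $\mathcal C_H$ of all $\Sigma^\pi$ is closed and convex [1]. Let $g(\Sigma)=\operatorname{Tr}(W^{(1)}\Sigma^{-1})$, with $g=\infty$ at singular matrices. The problem of [1] is
$$f_H^\star=\min_{\Sigma\in\mathcal D}f(\Sigma),\qquad f(\Sigma)=g(\Sigma_0+\Sigma),\qquad \mathcal D=\{\Sigma\in\mathcal C_H:\mathcal E(\Sigma)\le\beta\}.\tag{1}$$
Its unique minimizer is denoted $\Sigma_H^\star$.

### A. Stationary covariances and bursts

Write $\theta=[A\ B]$ and $E=[I\ 0]$. Define the map $\mathcal L$ and its adjoint for the trace inner product by
$$\mathcal L\Sigma=\theta\Sigma\theta^\top-E\Sigma E^\top,\qquad \mathcal L^*P=\theta^\top P\theta-E^\top PE.$$
The sets of interest are
$$\mathcal S=\{\Sigma\succeq0:\mathcal L\Sigma+\Sigma_w=0\},\qquad \mathcal K=\{\Sigma\succeq0:\mathcal L\Sigma\succeq0\},\qquad \mathcal A=\mathcal S+\mathcal K.$$
The sum $\mathcal A$ is convex. It is closed because both summands are closed subsets of the semidefinite cone.

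A *burst* is a square-summable noise-free trajectory $(z_t)_{t<0}$. Its *endpoint* is $\xi=\theta z_{-1}$. By telescoping, its Gram matrix $G=\sum_tz_tz_t^\top$ satisfies $\mathcal LG=\xi\xi^\top$, so $G\in\mathcal K$.

Let $b_\infty=\min_{\mathcal S}\mathcal E$ be the optimal average LQ cost, attained at $\Sigma_{\rm lq}$.

**Assumption 1.** *(i)* $(A,B)$ is controllable, and $\Sigma_w,W^{(1)},W^{(2)},\Sigma_0\succ0$. *(ii)* $\beta\ge b_1H$ for a fixed $b_1>b_\infty$.

Positive constants $c,C,H_0$ depend only on these matrices and on $b_1$, and may change between occurrences. We write $\asymp$ for equality up to such constants. Distances use the Frobenius norm.

**Lemma 1 (Realization).**

*(i) Every $\Sigma\in\mathcal S$ is the stationary covariance of a policy $u_t=Kx_t+\eta_t$, with $A+BK$ Schur and $\eta_t$ white Gaussian noise. From $x_0=0$, the matrices $\mathbb E z_tz_t^\top$ increase to $\Sigma$.*

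*(ii) Suppose $\Sigma\succ0$ and $\mathcal L\Sigma=\sum_{i=1}^r\xi_i\xi_i^\top$. Then $\Sigma$ is a finite sum of Gram matrices of bursts. Of these, $r$ end at $\xi_1,\dots,\xi_r$ and the others end at $0$.*

*Proof.* See Appendix A. ∎

### B. A change of coordinates

By controllability, state feedback and changes of basis put $(A,B)$ in Brunovský form [12]. This transforms all the sets above by one fixed congruence, so distances change by bounded factors. The objectives are unchanged once the weights and $\Sigma_0$ are transformed as well. We use these coordinates for Lemma 2 and in the proofs of Theorems 1–3.

In these coordinates, a noise-free trajectory has entries
$$z_t=(u^i_{t-j})_{1\le i\le m,\ 0\le j\le\nu_i},\qquad 0\le\nu_i\le n.\tag{2}$$
In particular, $A^n=0$ and $\mathcal LI=0$. A burst is determined by its input $u$, and we write $G(u)$ for its Gram matrix. Keeping only the last $L\ge n$ inputs preserves the endpoint, and the Gram matrix converges as $L\to\infty$.

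Applying Lemma 1(ii) to $\Sigma+\varepsilon I$ now shows that $\mathcal K$ is the closed convex cone generated by the $G(u)$ with finitely supported $u$.

## III. The achievable covariances at long horizons

Define
$$\overline{\mathcal D}=\{\Sigma\in H\mathcal A:\mathcal E(\Sigma)\le\beta\},\qquad \rho=\log\beta+\beta/H^2 .$$

**Theorem 1 (Limit set and sharp error).** *Let Assumption 1 hold and let $H\ge H_0$.*

*(i) Every $\Sigma\in\mathcal C_H$ satisfies $\operatorname{dist}(\Sigma,H\mathcal A)\le C\log(2+\operatorname{Tr}\Sigma)$.*

*(ii) Every $\Sigma\in H\mathcal A$ satisfies $\operatorname{dist}(\Sigma,\mathcal C_H)\le C(\log H+\operatorname{Tr}\Sigma/H^2)$.*

*(iii) The Hausdorff distance satisfies*
$$c\rho\le d_{\rm Haus}(\mathcal D,\overline{\mathcal D})\le C\rho .$$

*Proof.* See Appendix C. ∎

The two terms of $\rho$ have different origins. A policy can destabilize the loop for its last $c\log\beta$ steps and leave the noise of those steps uncorrected, which takes it outside $H\mathcal A$. Conversely, $H\mathcal A$ contains Gram matrices of constant signals, which a finite experiment starting from rest can only approximate.

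**Remark 1 (Two summands are needed).** Summing the covariance recursion gives $\mathcal L\Sigma^\pi+H\Sigma_w=\mathbb E x_Hx_H^\top\succeq0$. This single inequality does not describe the limit. It admits $\Sigma=0$, whereas every element of $H\mathcal A$ has state block at least $H\Sigma_w$.

**Remark 2 (Stabilizability is not enough).** Take $n=m=1$, $A=B=0$, $\Sigma_w=1$, $W^{(2)}=I$ and $\beta=H^2$. The largest off-diagonal entries in $\overline{\mathcal D}$ and $\mathcal D$ are $\sqrt{H(\beta-H)}$ and $\sqrt{(H-1)(\beta-H+1)}$. They differ by order $\sqrt H$.

## IV. The linear subproblem, uniformly in the cost

Theorem 1 is proved by comparing support functions. For symmetric $Q$, let
$$p_H(Q)=\inf_{\Sigma\in\mathcal C_H}\langle Q,\Sigma\rangle,\qquad s(Q)=\inf_{\Sigma\in\mathcal S}\langle Q,\Sigma\rangle .$$
The first quantity is the generalized LQ problem solved inside the oracle of [1]. The corresponding infimum over $H\mathcal A$ is $Hs(Q)$ when $Q$ belongs to the dual cone $\mathcal K^*$, and is $-\infty$ otherwise.

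**Lemma 2 (Uniform LQ estimates).** *Let $H\ge2n$.*

*(i) If $0<\varepsilon\le1$, $\|Q\|_2\le2$ and $Q-\varepsilon I\in\mathcal K^*$, then*
$$-C\log(2/\varepsilon)\le p_H(Q)-Hs(Q)\le C\log H .$$

*(ii) If $\|Q\|_F\le1$ and $p_H(Q)>-\infty$, then $Q+CH^{-2}I\in\mathcal K^*$.*

*Proof.* See Appendix B. ∎

The constants do not depend on $Q$, even when the optimal closed-loop poles approach the unit circle. The lower estimate uses the log-determinant potential familiar from stochastic regression [13]. The upper estimate uses a uniform, quantitative form of null controllability with vanishing energy [14]. Part (ii) is a windowing argument in the spirit of [9] and of the IMS localization formula.

## V. Applications to input design

### A. A horizon-free program

For $\Sigma\in\mathcal A$, put $X(\Sigma)=\mathcal L\Sigma+\Sigma_w\succeq0$. By Remark 1, this plays the role of $\mathbb E x_Hx_H^\top/H$. For $b>b_\infty$ and $0\le r\le n$, define
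$$\mathcal A_r=\{\Sigma\in\mathcal A:\operatorname{rank}X(\Sigma)\le r\},\qquad \phi_r(b)=\min\{g(\Sigma):\Sigma\in\mathcal A_r,\ \mathcal E(\Sigma)\le b\}.$$
The feasible sets are compact and contain a positive definite matrix, so the minima are finite and attained.

Since $\mathcal A_0=\mathcal S$, the value $\phi_0$ is the cost of the best stationary design. The value $\phi=\phi_n$ is that of the semidefinite program
$$\min\ \operatorname{Tr}(W^{(1)}Z)\quad\text{s.t.}\quad \begin{bmatrix}Z&I\\ I&\Sigma^s+\Sigma^b\end{bmatrix}\succeq0,\quad \Sigma^s\in\mathcal S,\quad\Sigma^b\in\mathcal K,\quad \mathcal E(\Sigma^s+\Sigma^b)\le b .$$
By strict convexity of $g$, the optimal sum $\Sigma^\star=\Sigma^s+\Sigma^b$ is unique. Write $X^\star=X(\Sigma^\star)$.

**Theorem 2 (Design value).** *Let Assumption 1 hold, let $H\ge H_0$, and put $b=\beta/H$. Then*
$$\left|\frac{Hf_H^\star}{\phi(b)}-1\right|\le C\left(\frac{\log\beta}{\beta}+\frac1{H^2}\right).$$
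*For fixed $b$, $\Sigma_H^\star/H\to\Sigma^\star$. Moreover, $\phi_0(b)=\phi(b)$ if and only if $X^\star=0$.*

*Proof.* The set $\overline{\mathcal D}$ contains $H\Sigma_{\rm lq}+c\beta I$, so $\min_{\overline{\mathcal D}}g=\phi(b)/H\le C/\beta$. Any $\Sigma$ with $g(\Sigma)\le C/\beta$ satisfies $\Sigma\succeq c\beta I$. Every matrix within distance $C\rho$ of it then lies between $(1-C\rho/\beta)\Sigma$ and $(1+C\rho/\beta)\Sigma$. Note that $\rho/\beta\to0$ uniformly as $H\to\infty$.

Apply this observation and Theorem 1(iii) first to $H\Sigma^\star$ and then to $\Sigma_0+\Sigma_H^\star$. This gives both sides of the estimate. For fixed $b$, every limit point of $\Sigma_H^\star/H$ is feasible and optimal for $\phi(b)$. The remaining claims follow from uniqueness of $\Sigma^\star$. ∎

**Remark 3 (Input-only budgets).** If $A$ is Schur and only the input is charged, any burst can be continued with zero input until it decays. This adds information at no cost and moves the endpoint to $0$. This explains why bursts play no role in [4], [5].

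### B. Design for a single run

The data of one experiment have information matrix $\widehat\Sigma$, not $\Sigma^\pi$. For Gaussian noise and a Gaussian prior on $\operatorname{vec}\theta$ with covariance $\Sigma_0^{-1}\otimes\Sigma_w$, the weighted posterior variance is $\operatorname{Tr}(\Sigma_w)f(\widehat\Sigma)$. This motivates
$$J_H=\inf\{\mathbb E^\pi f(\widehat\Sigma):\mathcal E(\Sigma^\pi)\le bH\}.$$
Jensen's inequality gives $J_H\ge f_H^\star$. Let $\psi$ be the largest convex function below $\phi_1$ on $(b_\infty,\infty)$.

**Theorem 3 (One run, one burst).** *Let Assumption 1(i) hold with Gaussian disturbances, and fix $b>b_\infty$. Then*
$$\lim_{H\to\infty}HJ_H=\psi(b).$$
*Moreover, $\psi(b)=\phi(b)$ if and only if $\operatorname{rank}X^\star\le1$.*

*Proof.* See Appendix D. ∎

The rank constraint arises because a run has only one terminal state. The convex envelope arises because the budget is imposed in expectation. The proof approaches $\psi(b)$ by mixtures of stationary policies, each with a deterministic burst added at the end.

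The rank of $X^\star$ thus separates three regimes:

- At rank zero, stationary designs are asymptotically optimal.
- At rank one, a burst is necessary, and a single run asymptotically attains the value of (1).
- At higher rank, no policy attains that value asymptotically in a single run.

### C. The exact optimizer can lose the rate

Even at rank one, the policy that solves (1) need not be a good experiment.

**Theorem 4 (Scalar systems).** *Let $n=m=1$, $AB\ne0$ and $W^{(1)}=W^{(2)}=I$, with Gaussian disturbances. There is $\sigma\ge b_\infty$ such that the following hold for each fixed $b\in(\sigma,2\sigma)$ and $\beta=bH$, with constants depending on $b$.*

*(i) For large $H$, $\phi(b)-Hf_H^\star\asymp(\log H)/H$.*

*(ii) $HJ_H\to\phi(b)$.*

*(iii) For large $H$, every policy that is optimal for (1) satisfies*
$$\mathbb E f(\widehat\Sigma)\ge\frac{c}{\sqrt{H\log H}} .$$

*Proof.* See Appendix E, which gives $\sigma$ explicitly. ∎

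Part (i) shows that the logarithm in Theorem 2 is necessary. The optimizer earns this small gain by amplifying the process noise to make its burst. The burst then has a Gaussian amplitude, and runs in which that amplitude is small collect little information in one direction. A deterministic burst gives up the logarithmic gain and restores the $1/H$ rate.

## VI. Examples

### A. Both gaps are unbounded

Take $m=n$, $A=0$, $B=\gamma I$, $\Sigma_w=I$, identity weights and $b=2n$. Then $\operatorname{diag}(I,0)\in\mathcal S$ and $\operatorname{diag}(0,I)\in\mathcal K$. Hence $\Sigma^\star=I$ and $\phi(b)=2n$.

If $X(\Sigma)=\gamma^2\Sigma_{uu}-\Sigma_{xx}+I$ has a unit null vector $e$, then $e^\top\Sigma_{uu}e\le\operatorname{Tr}\Sigma/\gamma^2$. Therefore $\phi_r(b')\ge\gamma^2/b'$ for all $r<n$ and all $b'$, and this bound is convex in $b'$. For $n=1$ we obtain $\phi_0/\phi\ge\gamma^2/4$. For $n=2$ we obtain $\psi/\phi\ge\gamma^2/16$.

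### B. The covariance design example of [1]

Here
$$A=\begin{bmatrix}0.9&1\\0&0.9\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad W^{(1)}=\operatorname{diag}(2,1,0.5),\quad W^{(2)}=\operatorname{diag}(1,1,0.3).$$
The matrix $D=\operatorname{diag}(1.4,1,1.3)$ has $\mathcal LD=\left[\begin{smallmatrix}0.734&0.9\\0.9&1.11\end{smallmatrix}\right]\succ0$ and $g(D)\mathcal E(D)<7.85$. Adding a multiple of $D$ to $\Sigma_{\rm lq}$ gives $\phi(b)\le7.85/(b-b_\infty)$.

For stationary designs, take $P=\left[\begin{smallmatrix}1.5&1\\1&1.5\end{smallmatrix}\right]$ and $N=W^{(2)}+\mathcal L^*P$. On $\mathcal S$ we have $\langle N,\Sigma\rangle\le\mathcal E(\Sigma)$. The characteristic polynomial of $W^{(1)}N$ is
$$\lambda^3-6.345\lambda^2+4.3795\lambda-0.4512875,$$
and its roots $\lambda_i$ exceed $0.12$, $0.64$ and $5.57$, respectively. Thus $N\succ0$, and Cauchy–Schwarz gives $g(\Sigma)\langle N,\Sigma\rangle\ge(\sum_i\sqrt{\lambda_i})^2>12.2$. Hence $\phi_0(b)\ge12.2/b$.

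The final values plotted in [1, Fig. 1(a)] for $50\le\beta\le1000$ lie between $7.8/\beta$ and $8.3/\beta$. No stationary covariance comes close to them.

## VII. Conclusion

Up to an error of exact order $\log\beta+\beta/H^2$, an achievable covariance is the sum of a stationary part and a terminal burst. This gives a horizon-free design program, and the rank of its terminal covariance determines what a single run can attain. The dynamics were assumed known, and the constants were not optimized in the dimension. The complexity of the nonconvex rank-one program and the extension to unknown dynamics remain open.

## Appendix

### A. Proof of Lemma 1

*(i)* We have $\Sigma_{xx}\succeq\Sigma_w\succ0$. Set $K=\Sigma_{ux}\Sigma_{xx}^{-1}$, $F=A+BK$, and $\operatorname{Cov}\eta_t=\Theta=\Sigma_{uu}-K\Sigma_{xx}K^\top\succeq0$. Then
$$\Sigma_{xx}=F\Sigma_{xx}F^\top+B\Theta B^\top+\Sigma_w .$$
Thus $F$ is Schur, and the state covariances from $x_0=0$ are the partial sums of the series for $\Sigma_{xx}$.

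*(ii)* Put $X=\mathcal L\Sigma$ and $Y=\theta\Sigma\theta^\top=E\Sigma E^\top+X\succ0$. Define $T=\Sigma\theta^\top Y^{-1}$ and the Schur complement $N=\Sigma-TYT^\top\succeq0$. Then $\theta T=I$, $\theta N=0$, and
$$Y=(ET)Y(ET)^\top+ENE^\top+X .$$
Suppose $\zeta^*ET=\lambda\zeta^*$ with $\zeta\ne0$ and $|\lambda|\ge1$. The last identity forces $\zeta^*EN=0$, so $\zeta^*E\Sigma=\lambda\zeta^*\theta\Sigma$. Hence $\zeta^*=\lambda\zeta^*A$ and $\zeta^*B=0$, contradicting controllability. Therefore $ET$ is Schur, and so is $TE$.

Since $\Sigma=(TE)\Sigma(TE)^\top+TXT^\top+N$, we obtain
$$\Sigma=\sum_{k\ge0}(TE)^k(TXT^\top+N)\big((TE)^k\big)^\top .$$
For any vector $z$, the sequence $z_{-1-k}=(TE)^kz$ is a burst with endpoint $\theta z$, because $\theta TE=E$. Take for $z$ the vectors $T\xi_i$ and the columns of $N^{1/2}$. ∎

### B. Proof of Lemma 2

*Factorization.* Let $Q$ be as in (i). The form $Q-\varepsilon I$ is nonnegative on the semidefinite matrices in $\ker\mathcal L$, and this kernel contains $I\succ0$. Conic duality gives a symmetric $Z$ with $Q+\mathcal L^*Z\succeq\varepsilon I$.

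Add to $Z$ the stabilizing Riccati solution for this positive definite stage cost. We obtain a symmetric $P$, a matrix $S\succ0$, and a gain $K$ with $F=A+BK$ Schur, such that
$$z^\top(Q+\mathcal L^*P)z=|v|^2,\qquad v=S^{1/2}(u-Kx).\tag{3}$$
It follows that $s(Q)=\operatorname{Tr}(P\Sigma_w)$, attained by $u=Kx$. By Remark 1, every policy satisfies
$$\langle Q,\Sigma^\pi\rangle=H\operatorname{Tr}(P\Sigma_w)+\mathbb E\Big[\sum_{t<H}|v_t|^2-x_H^\top Px_H\Big].\tag{4}$$
Along a noise-free trajectory,
$$\sum_{t<k}z_t^\top Qz_t=\sum_{t<k}|v_t|^2+x_0^\top Px_0-x_k^\top Px_k.\tag{5}$$
Any $x$ can be driven to $0$, and reached from $0$, in $n$ steps with $\sum|z_t|^2\le C|x|^2$. Applying (5) to both trajectories gives $\|P\|_2\le C$. By (3), $|v|^2\le C|z|^2$.

With $\widetilde B=BS^{-1/2}$, the dynamics are $x_{t+1}=Fx_t+\widetilde Bv_t+w_t$. Let
$$\Gamma_k=\sum_{j<k}F^j\widetilde B(F^j\widetilde B)^\top,\qquad\Gamma=\Gamma_\infty .$$
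The least value of $\sum|v_t|^2$ needed to reach $x$ from $0$ in $k\ge n$ steps is $x^\top\Gamma_k^{-1}x$. The preceding bounds therefore give $\Gamma_n\succeq cI$.

A trajectory from $0$ has its Gram matrix in $\mathcal K$. For such a trajectory, the left side of (5) is at least $\varepsilon\sum|z_t|^2\ge\delta\sum|v_t|^2$, where $\delta=c\varepsilon\le1/2$. Thus $P\preceq(1-\delta)\Gamma_k^{-1}$ for all $k\ge n$. In summary,
$$\Sigma_w\preceq C\Gamma_n,\qquad P\preceq((1+\delta)\Gamma)^{-1}.\tag{6}$$

*Lower estimate.* For all integers $t\le H$, put $R_t=(1+\delta)\Gamma-\Gamma_{H-t}$. Then $\delta\Gamma\preceq R_t\preceq(1+\delta)\Gamma$. With $\xi_t=F^{H-t}x_t$ and $h_t=F^{H-t-1}\widetilde B$,
$$\xi_{t+1}=\xi_t+h_tv_t+F^{H-t-1}w_t,\qquad R_{t+1}=R_t+h_th_t^\top.\tag{7}$$
For $R\succ0$, the matrix $(R+hh^\top)^{-1/2}[R^{1/2}\ \ h]$ has orthonormal rows. Hence
$$(\xi+hv)^\top(R+hh^\top)^{-1}(\xi+hv)\le\xi^\top R^{-1}\xi+|v|^2 .$$
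Sum this inequality along (7), take expectations, and use $P\preceq R_H^{-1}$:
$$\mathbb E\Big[x_H^\top Px_H-\sum_t|v_t|^2\Big]\le\sum_{t=1}^H\operatorname{Tr}\big(R_t^{-1}F^{H-t}\Sigma_w(F^{H-t})^\top\big).$$
By (6), $F^{H-t}\Sigma_w(F^{H-t})^\top\preceq C(R_t-R_{t-n})$. Since $1-\lambda\le-\log\lambda$, the right side is at most
$$C\sum_{t=1}^H\log\frac{\det R_t}{\det R_{t-n}}\le Cn^2\log\frac{1+\delta}{\delta}.$$
Together with (4), this proves the lower estimate.

*Upper estimate.* We first show that, for $k\ge2n$, an input linear in $x$ drives $x$ to $0$ in $k$ noise-free steps with
$$\sum_t|v_t|^2\le C|x|^2/k.\tag{8}$$
The input $u=0$ drives $x$ to $0$ in $n$ steps. Write the corresponding values of $v$ as $D_jx$ for $0\le j<n$, and set $D_j=0$ otherwise. Then $\|D_j\|_2\le C$ and $\sum_{j<n}F^{n-1-j}\widetilde BD_j=-F^n$.

Let $r=\lfloor k/n\rfloor-1\ge k/(3n)$ and $N=nr$. With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $F$, define real coefficients $q_i$ by
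$$1-\sum_{i=1}^Nq_i\zeta^i=\prod_{l=1}^n(1-\gamma_l(\zeta)),\qquad \gamma_l(\zeta)=\frac1r\sum_{j=1}^r(\lambda_l\zeta)^j .$$
On the unit circle, $|\gamma_l|\le1$ and $\|\gamma_l\|_{L^2}\le r^{-1/2}$. Since $\sum_iq_i\zeta^i=\sum_l\gamma_l\prod_{j<l}(1-\gamma_j)$, Parseval's identity gives $\sum_iq_i^2\le4^n/r$.

The $l$th factor of the reversed polynomial $\zeta^N-\sum_iq_i\zeta^{N-i}$ vanishes at $\lambda_l$. By Cayley–Hamilton, $F^N=\sum_iq_iF^{N-i}$. Under the input $v_t=\sum_iq_iD_{t-i}x$, the state at time $N+n\le k$ is
$$F^{N+n}x-\sum_iq_iF^{N-i}F^nx=0 .$$
Young's convolution inequality gives (8).

Now superpose these responses over the disturbances, which can be recovered from the states. If $k=H-1-t\ge2n$, cancel $w_t$ by (8). Otherwise respond to it with zero input $u$, which contributes $O(1)$ to the expectation in (4). Cross terms vanish by independence. The total is at most $C+C\sum_{k=1}^H1/k\le C\log H$.

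*Part (ii).* Suppose $u$ is supported in $[-H,-1]$. Shifting it by $H$ and applying it with amplitude $a$ adds $a^2G(u)$ to the zero-input covariance. Since $p_H(Q)>-\infty$, we have $\langle Q,G(u)\rangle\ge0$.

The same holds whenever $u$ is supported on $L=H-n$ consecutive times. Indeed, if its support starts before $-H$, then by (2) it can be shifted to start at $-H$ without changing $G(u)$.

Let $\chi_j=\sqrt{2/(L+1)}\sin(\pi j/(L+1))$ for $1\le j\le L$, and $\chi_j=0$ otherwise. Then $\sum\chi_j^2=1$ and $\sum(\chi_{j+1}-\chi_j)^2\le\pi^2/L^2$. Consequently,
$$\omega_k:=\sum_j\chi_j\chi_{j+k}=1-O(H^{-2})\qquad\text{for }|k|\le n .$$
For any finitely supported $u$, put $u^{(l)}_t=\chi_{t-l}u_t$. By (2), each entry of $\sum_lG(u^{(l)})$ is the corresponding entry of $G(u)$ multiplied by one of these $\omega_k$. Each $\langle Q,G(u^{(l)})\rangle$ is nonnegative, so $\langle Q,G(u)\rangle\ge-CH^{-2}\operatorname{Tr}G(u)$. These Gram matrices generate $\mathcal K$. ∎

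### C. Proof of Theorem 1

For a nonempty convex set $\mathcal M$,
$$\operatorname{dist}(\Sigma,\mathcal M)=\sup_{\|Q\|_F\le1}\Big(\inf_{\mathcal M}\langle Q,\cdot\rangle-\langle Q,\Sigma\rangle\Big).$$
Both $p_H$ and $s$ are monotone in $Q$.

*(i)* Only $Q\in\mathcal K^*$ matter. With $\varepsilon=1/(1+\operatorname{Tr}\Sigma)$, Lemma 2(i) gives
$$\langle Q,\Sigma\rangle\ge p_H(Q+\varepsilon I)-1\ge Hs(Q)-C\log(2+\operatorname{Tr}\Sigma).$$

*(ii)* Only $Q$ with $p_H(Q)>-\infty$ matter. Put $Q'=Q+2CH^{-2}I$, with $C$ from Lemma 2(ii). For large $H$, Lemma 2(i) applies to $Q'$. For $\Sigma\in H\mathcal A$, we obtain
$$\langle Q',\Sigma\rangle\ge Hs(Q')\ge p_H(Q)-C\log H,$$
which is the claim.

*(iii), upper bound.* By (i) and (ii), each point of $\mathcal D$ or $\overline{\mathcal D}$ is within $C\rho$ of a point of $H\mathcal A$ or $\mathcal C_H$, respectively. The latter point exceeds the budget by at most $C\rho$. By Lemma 1(i), both of these sets contain a point of energy at most $b_\infty H\le(1-c)\beta$. Mixing with that point, with weight $C\rho/\beta$, restores feasibility and moves the matrix by $O(\rho)$.

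*(iii), the logarithmic term.* Suppose $\beta\le H^3$. By controllability, the gains with $A+BK$ invertible are dense. Hence we can fix $K$ near the LQ gain such that $F=A+BK$ is invertible and Schur, with stationary energy $b_2<b_1$.

Let $\Gamma=F\Gamma F^\top+BB^\top$, $P=\Gamma^{-1}$ and $v=u-Kx$. Define $Q$ by
$$z^\top Qz=|v|^2+x^\top Px-(Fx+Bv)^\top P(Fx+Bv).$$
The matrix $\Gamma^{-1/2}[F\Gamma^{1/2}\ \ B]$ has orthonormal rows. Thus $Q\succeq0$, and the form vanishes under the feedback $v=B^\top F^{-\top}Px$. As in (3), $s(Q)=\operatorname{Tr}(P\Sigma_w)>0$.

Use $u=Kx$ for $H-L$ steps and this second feedback for the last $L$ steps. The energy is at most $b_2H+C^L$, so $L=\lfloor c\log\beta\rfloor$ is feasible. The $Q$-cost is at most $(H-L)s(Q)$, whereas it is at least $Hs(Q)$ on $H\mathcal A$. Hence the distance is at least $c\log\beta$.

*(iii), the term $\beta/H^2$.* Choose $K$ so that $F=A+BK$ has characteristic polynomial $\lambda^{n-1}(\lambda-1)$, and let $z^\top Qz=|u-Kx|^2$. The powers of $F$ are bounded. Cauchy–Schwarz therefore gives $\mathbb E|x_t|^2\le CH(\langle Q,\Sigma^\pi\rangle+1)$ for every policy. Summing over $t$, we find a constant $C_1$ such that
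$$\Lambda(\Sigma):=\frac{\operatorname{Tr}\Sigma}{C_1H^2}-\langle Q,\Sigma\rangle\le1\qquad\text{on }\mathcal C_H .$$

Take nonzero $e,\ell$ with $Fe=e$ and $\ell^\top F=\ell^\top$. By controllability, there is $q$ with $\ell^\top Bq=1$. The gain $K-q\ell^\top/H$ leaves the closed loop unchanged on the invariant subspace $\ker\ell^\top$ and moves the eigenvalue $1$ to $1-1/H$. By Cayley–Hamilton, the $k$th power of the new closed loop has norm at most $C(1-1/H)^k$. Its stationary covariance $\Sigma^s$ thus satisfies $\operatorname{Tr}\Sigma^s\le CH$ and $\langle Q,\Sigma^s\rangle\le C/H$.

With $\zeta=(e,Ke)$, we have $\zeta\zeta^\top\in\mathcal K$ and $\zeta^\top Q\zeta=0$. Let $\beta\ge C_2H^2$, with $C_2$ large. Then $H\Sigma^s+c\beta\zeta\zeta^\top$ belongs to $\overline{\mathcal D}$, and $\Lambda\ge c\beta/H^2-C$ at this point. Since $\Lambda$ has bounded norm, the distance is at least $c\beta/H^2$.

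For $\beta\le C_2H^2$, the logarithm dominates $\rho$. For $\beta\ge H^3$, the second term dominates. In between, both bounds apply. ∎

### D. Proof of Theorem 3

*Lower bound.* Take near-optimal policies along a subsequence attaining $\liminf HJ_H$. The budget makes $\widehat\Sigma/H$ tight, so we may assume that its law converges to some $\mu$. Since $Hf(\widehat\Sigma)=g((\Sigma_0+\widehat\Sigma)/H)$, lower semicontinuity gives
$$\int\mathcal E\,d\mu\le b,\qquad\int g\,d\mu\le\liminf HJ_H.\tag{9}$$

We show that $\mu$ is supported on $\mathcal A_1$. Along every path,
$$\mathcal L\widehat\Sigma=x_Hx_H^\top-\sum_tw_tw_t^\top-\sum_t(\theta z_tw_t^\top+w_tz_t^\top\theta^\top).$$
The last sum is a martingale with second moment $O(H)$. By the law of large numbers,
$$X(\widehat\Sigma/H)=x_Hx_H^\top/H+o_{\mathbb P}(1).\tag{10}$$
Thus $\operatorname{rank}X\le1$ holds $\mu$-almost surely.

Next fix $Q$ as in Lemma 2(i), and use the notation of Appendix B. Split $x_H=x^v+x^w$ into the responses to $v$ and to $w$. Then $(x^v)^\top\Gamma^{-1}x^v\le\sum|v_t|^2$, and $x^w$ is bounded in $L^2$ uniformly in $H$. By (6) and Young's inequality,
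$$x_H^\top Px_H\le\sum_t|v_t|^2+\delta^{-1}(x^w)^\top\Gamma^{-1}x^w .$$
Together with (3) and (10), this gives $\langle Q,\widehat\Sigma/H\rangle\ge s(Q)-o_{\mathbb P}(1)$.

Any point outside $\mathcal A$ is strictly separated from it by some $Q_0\in\mathcal K^*$ of unit norm, and hence by $Q_0+\varepsilon I$ for small $\varepsilon$. That point therefore has a neighborhood of $\mu$-measure zero. This proves the claim about the support.

Let $\ell$ be a supporting line of $\psi$ at $b$. It is nonincreasing, since $\psi\le\phi_1(b)$ on $[b,\infty)$. For $\Sigma\in\mathcal A_1$ and $b'>\mathcal E(\Sigma)$, we have $g(\Sigma)\ge\phi_1(b')\ge\ell(b')$. Hence $g\ge\ell\circ\mathcal E$ on $\mathcal A_1$, and (9) yields $\liminf HJ_H\ge\psi(b)$.

*Upper bound.* Let $\Sigma=\Sigma^s+\Sigma^b\in\mathcal A_1$ be positive definite. Apply Lemma 1(ii) to $\Sigma^b+\varepsilon I$. Absorb the bursts that end at $0$ into the stationary part, and truncate the remaining burst, if there is one. This approximates $\Sigma$ arbitrarily well by $\Sigma'=\widetilde\Sigma^s+G\succ0$. Here $\widetilde\Sigma^s\in\mathcal S$, and $G$ is the Gram matrix of one finitely supported burst $(\bar x_t,\bar u_t)$.

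With $K,\eta_t$ from Lemma 1(i) for $\widetilde\Sigma^s$, apply
$$u_t=K(x_t-\sqrt H\,\bar x_{t-H})+\sqrt H\,\bar u_{t-H}+\eta_t .$$
The trajectory is a stable Gaussian process plus the scaled burst, so $\mathbb E\widehat\Sigma/H\to\Sigma'$.

The entries of $\widehat\Sigma$ are quadratic polynomials in Gaussian variables. Their variances are $O(H)$, because correlations decay exponentially and the burst has fixed length. By Gaussian hypercontractivity, their fourth central moments are $O(H^2)$. Hence, for each $\epsilon>0$,
$$\mathbb P(\|\widehat\Sigma/H-\Sigma'\|_F>\epsilon)=O(H^{-2}).$$
Since $f\le g(\Sigma_0)$, it follows that $H\,\mathbb Ef(\widehat\Sigma)\to g(\Sigma')$.

For $b_\infty<b'<b$, the value $\psi(b')$ is the infimum of the finite averages $\sum p_i\phi_1(b_i)$ with $\sum p_ib_i=b'$. Randomizing among the corresponding policies at time $0$ is feasible for large $H$. Thus $\limsup HJ_H\le\psi(b')$. Let $b'\uparrow b$ and use continuity of the finite convex function $\psi$.

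*Equality.* Since $\phi$ is convex, $\phi\le\psi\le\phi_1$. If $\operatorname{rank}X^\star\le1$, all three agree at $b$. Conversely, suppose $\psi(b)=\phi(b)$. The mean of $\mu$ is feasible for $\phi(b)$, and $\int g\,d\mu\le\phi(b)$ by (9). Strict convexity forces $\mu$ to be the point mass at $\Sigma^\star$, so $\Sigma^\star\in\mathcal A_1$. ∎

### E. Proof of Theorem 4

We work in the original coordinates.

*The limit problem.* Let $k_\pm$ be the roots of
$$k^2-\frac{1-A^2+B^2}{AB}\,k-1=0 .$$
They are real and distinct, with $k_+k_-=-1$ and $(A+Bk_+)(A+Bk_-)=1$. Label them so that $a=A+Bk_+$ has $0<|a|<1$. Let $\Pi_\pm$ be the orthogonal projections onto the perpendicular lines spanned by $(1,k_\pm)$. Put
$$\sigma=\frac{(1+k_+^2)\Sigma_w}{1-a^2},\qquad\tau=b-\sigma\in(0,\sigma).$$
Then $\sigma\Pi_+\in\mathcal S$ and $\mathcal L\Pi_->0$.

We claim that $\Sigma^\star=\sigma\Pi_++\tau\Pi_-$. At this point the budget is active, and
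$$Q^\star:=\nabla g+\tau^{-2}I=(\tau^{-2}-\sigma^{-2})\Pi_+ .$$
This form vanishes at $(1,k_-)$, so $z^\top Q^\star z=\kappa(a\theta z-x)^2$ for some $\kappa>0$. With $P^\star=\kappa(1-a^2)$, direct expansion gives
$$z^\top(Q^\star+\mathcal L^*P^\star)z=\kappa(\theta z-ax)^2.\tag{11}$$
Hence $\sigma\Pi_+$ minimizes $\langle Q^\star,\cdot\rangle$ on $\mathcal S$, while $\tau\Pi_-$ minimizes it on $\mathcal K$. Convexity proves the claim. In particular, $\phi(b)=1/\sigma+1/\tau$ and $X^\star>0$. Part (ii) follows from Theorem 3.

*Part (i).* The upper bound is Theorem 2. For the lower bound, use gain $k_+$ for $H-L$ steps and gain $k_-$ for the last $L$ steps, where $1\le L\le H/2$. The covariance is
$$\big(\sigma(H-L)+O(1)\big)\Pi_++q_L\Pi_-,\qquad q_L\asymp a^{-2L}.$$
A mixture of two consecutive values $L\asymp\log H$ uses the budget exactly. Its eigenvalues are $\sigma H-\Delta$ and $\tau H+\Delta$, with $\Delta\asymp\log H$. Since $\tau<\sigma$,
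$$f_H^\star\le\frac1{\sigma H-\Delta}+\frac1{\tau H+\Delta}\le\frac{\phi(b)}H-\frac{c\log H}{H^2}.$$

*Part (iii): the multiplier.* The budget is strictly feasible. Hence there is $\lambda_H\ge0$ such that $\Sigma_H^\star$ minimizes $\langle Q_H,\cdot\rangle$ over $\mathcal C_H$, where
$$Q_H=\lambda_HI-\big((\Sigma_0+\Sigma_H^\star)/H\big)^{-2}.$$
By Theorem 2, $\Sigma_H^\star/H\to\Sigma^\star$. By Theorem 1(ii), both $\Sigma^\star\pm\tau\Pi_-$ are limits of points of $\mathcal C_H/H$. Testing optimality against these points gives $|\lambda_H-\tau^{-2}|=o(1+\lambda_H)$. Thus $Q_H\to Q^\star$.

The quadratic equation $\det(Q^\star+\mathcal L^*P)=0$ has leading coefficient $-B^2$ and simple roots $0$ and $P^\star$. The factorization (11) therefore persists for large $H$. That is, (3) and (4) hold for $Q_H$, with $P\to P^\star$, $F\to a$ and $\widetilde B^2\to1/\kappa$.

*Part (iii): the optimal policy.* Now set $\delta=1/(P\Gamma)-1$, which tends to $0$. Then (7) holds with
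$$R_t=1/P-\Gamma_{H-t}=\Gamma(\delta+F^{2(H-t)}).$$
Since $p_H(Q_H)>-\infty$, the cost (5) is nonnegative on $H$-step trajectories from $0$. This gives $R_0\ge0$, so $R_t>0$ for $t\ge1$.

Put $y_t=\xi_t/R_t$ for $t\ge1$. Completing squares along (7) shows that (4) equals a policy-independent constant plus
$$\mathbb E\Big[\frac{R_0}{R_1}v_0^2+\sum_{t=1}^{H-1}\frac{R_t}{R_{t+1}}(v_t-h_ty_t)^2\Big].$$
Every optimal policy therefore has $v_t=h_ty_t$ for $t\ge1$, and also $v_0=0$ if $R_0>0$. By (7), $y_{t+1}=y_t+F^{H-t-1}w_t/R_{t+1}$ for $t\ge1$. Consequently,
$$\mathbb Ey_H^2\ge\frac{\Sigma_w}{\Gamma^2}\sum_{k=0}^{H-1}\frac{F^{2k}}{(\delta+F^{2k})^2},\tag{12}$$
with equality if $R_0>0$. On the other hand, $y_H=Px_H$ and $\mathbb Ex_H^2/H\to X^\star>0$, so $\mathbb Ey_H^2\asymp H$.

If $\delta\le F^{2(H-1)}$, the last term of (12) is exponentially large in $H$, a contradiction. Thus $\delta>F^{2(H-1)}$ and $R_0>0$. The terms of (12) decay geometrically on both sides of the index where $F^{2k}\asymp\delta$, so their sum is of order $1/\delta$. Hence $\delta\asymp1/H$.

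*Part (iii): the realized cost.* The process $y_t$ is a centered Gaussian martingale. Write $V_t=\mathbb Ey_t^2$ and $k=H-t$. Summing the corresponding terms of (12) gives
$$V_t\le CH^2F^{2k},\qquad V_H-V_t\le CF^{-2k}.$$
Gaussian conditioning gives $\mathbb E[y_t^2\mid y_H]\le y_H^2+\min(V_t,V_H-V_t)$. Since $h_t^2\le CF^{2k}$,
$$\mathbb E\Big[\sum_tv_t^2\,\Big|\,y_H\Big]\le Cy_H^2+C\sum_{k\ge1}\min(H^2F^{4k},1)\le C(y_H^2+\log H).$$
Finally, $v_t=\ell_H^\top z_t$ for a vector with $|\ell_H|\asymp1$, so $f(\widehat\Sigma)\ge c/(1+\sum_tv_t^2)$. Conditional Jensen and $V_H\asymp H$ now yield
$$\mathbb Ef(\widehat\Sigma)\ge c\,\mathbb E\frac1{y_H^2+\log H}\ge\frac{c\,\mathbb P(y_H^2\le\log H)}{\log H}\ge\frac c{\sqrt{H\log H}} .\qquad∎$$
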